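# Thompson Sampling Has Root-$T$ Regret Exactly When Its Prior Is Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling (TS) can be run with any prior, but its worst-case regret is understood mainly for conjugate or smooth priors. We determine which priors give the optimal rate, both for standard TS and for its fractional-posterior version $\alpha$-TS. For rewards in a one-parameter exponential family, the regret is $\mathcal O(\sqrt T)$ uniformly over compact sets of means if and only if the prior is locally a doubling measure. The same condition is equivalent to an $\mathcal O(\sqrt{KT\log K})$ bound for every number of arms $K$, and to uniform root-$n$ contraction of the posterior. Thus the horseshoe prior and some priors with no density achieve the optimal rate, while every prior with an atom fails. We prove a corresponding equivalence in regular models of any finite dimension. Our upper bounds use no Gaussian approximation of the posterior and extend beyond parametric models. In particular, standard TS with a logistic Gaussian process prior on the reward density has regret $\mathcal O(\sqrt{KT\log K})$, with no matching of smoothness between the prior and the truth.

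## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, an agent repeatedly chooses one of $K$ arms and receives a reward drawn from that arm's unknown distribution. Thompson sampling (Thompson, 1933) places a prior on each of these distributions. In every round it draws from each posterior and plays the arm whose draw has the largest mean. Much of its appeal is that the user may choose the prior freely.

When regret is averaged over the prior itself, this freedom is harmless: for bounded rewards, every prior gives Bayesian regret $\mathcal O(\sqrt{KT})$ (Bubeck and Liu, 2013). Frequentist guarantees are more delicate. Agrawal and Goyal (2013) obtained nearly minimax bounds from explicit Beta and Gaussian formulas. Jaiswal, Pati, Bhattacharya and Mallick (2023) removed conjugacy by connecting regret with the theory of posterior concentration. They obtain an $\mathcal O(\sqrt{KT\log K})$ bound when the likelihood is raised to a power $\alpha<1$, the prior has a positive, continuous and bounded density, and a finite-sample Bernstein–von Mises (BvM) theorem applies.

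That work leaves open how close the connection is. Concentration keeps bad arms from being over-estimated, but it does not obviously make the algorithm return to a good arm after an unlucky start. The BvM theorem is brought in for this second purpose. It is also unclear whether any of the conditions on the prior are necessary.

**Our contributions:** We show that the connection is an equivalence. Call a prior *doubling* if doubling the radius of a small ball multiplies its mass by at most a constant. In one-parameter exponential families, for every $\alpha\in(0,1]$ and uniformly over compact sets of true means,
$$
\text{regret }\mathcal O(\sqrt T)\iff\text{root-}n\text{ posterior contraction}\iff\text{the prior is doubling}.
$$
This is Theorem 1. It assumes nothing about the prior and includes standard TS. Its necessity part needs only two arms with the same prior. Theorem 2 gives a version for regular models in any dimension.

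Sufficiency comes from a result for arbitrary models (Theorem 3), in which a prior mass ratio replaces the BvM theorem. Theorem 4 treats infinite-dimensional priors, for which doubling is too much to ask. There it suffices that the prior has a Gaussian component in the direction that moves the mean and charges every Rényi neighbourhood of the truth. No contraction rate for the density is needed.

Section 2 describes the problem and related work. Section 3 states the results and sketches their proofs. Section 4 gives examples. Complete proofs are in the appendix.

## 2 Problem setup

Let $\{P_\theta:\theta\in\Theta\}$ be a model on a Polish space, with jointly measurable densities $p(x\mid\theta)$. Let $\mu(\theta)$ be the mean reward under $\theta$. Usually the observation is the reward itself, but we need only that $\mu$ is a measurable function of $\theta$.

Arm $k\in[K]$ has true parameter $\theta_{0,k}$, mean $\mu_{0,k}$ and gap $\Delta_k=\max_j\mu_{0,j}-\mu_{0,k}$. We generate the observations in advance as a table with independent entries $X_{k,n}\sim P_{\theta_{0,k}}$. The $n$th pull of arm $k$ reveals $X_{k,n}$. If $n_k(t)$ counts the pulls of arm $k$ in the first $t$ rounds, the expected regret is
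$$R_T=\sum_k\Delta_k\,\mathbb E[n_k(T)].$$
An arm is *known* if its prior is a point mass at its true parameter.

The Hellinger distance and the Rényi divergence of order $q>1$ are given by
$$h^2(P,P')=1-\int\sqrt{pp'},\qquad D_q(P\|P')=\frac1{q-1}\log\int p^q(p')^{1-q}.$$
We have $2h^2\le D_q$. Constants $C,c>0$ may change from line to line. They may depend on $\alpha$, the model, the prior and the set of allowed true parameters. They never depend on $K$, $T$, the sample size or the particular instance.

### 2.1 $\alpha$-Thompson Sampling

Fix $\alpha\in(0,1]$. For one arm with true parameter $\theta_0$, mean $\mu_0$ and prior $\Pi$, put
$$L_n(\theta)=\prod_{i\le n}\frac{p(X_i\mid\theta)}{p(X_i\mid\theta_0)},\qquad Z_n(A)=\int_AL_n^\alpha\,d\Pi,\qquad \Pi_n(A)=\frac{Z_n(A)}{Z_n(\Theta)}.$$
The true density cancels from $\Pi_n$, which is the $\alpha$-posterior. Taking $\alpha=1$ gives standard TS.

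> **Algorithm 1 ($\alpha$-TS).** For $t=1,2,\dots$:
> 1. Independently for each arm $k$, draw $\theta_k^t$ from its current $\alpha$-posterior.
> 2. Pull an arm maximizing $\mu_k^t=\mu(\theta_k^t)$, breaking ties uniformly at random.
> 3. Update that arm's $\alpha$-posterior.

**Example 2.1 (Spike-and-slab Gaussian MAB).** Let $P_\theta=N(\theta,1)$ and $\Pi=\frac12\delta_0+\frac12N(0,1)$. With $S_n=\sum_{i\le n}X_i$,
$$\frac{\Pi_n(\theta\ne0)}{\Pi_n(\theta=0)}=\frac1{\sqrt{1+\alpha n}}\exp\Big(\frac{\alpha^2S_n^2}{2(1+\alpha n)}\Big).\tag{1}$$
At each fixed $\theta_0$, this posterior contracts at the root-$n$ rate. But when $\theta_0$ is of order $n^{-1/2}$, a draw leaves the spike only about once in $\sqrt n$ rounds. Proposition 8 shows that this can produce regret $\Omega(T^{2/3})$.

### 2.2 Related Works

Table 1 lists the closest frequentist results. Baudry et al. (2023) give a general method for instance-dependent bounds, which requires estimates of posterior tails as input. Jaiswal et al. (2026) extend the BvM approach to generalized linear bandits, still with $\alpha<1$ and a continuous positive prior density. Roy et al. (2026) apply fractional posteriors to Gaussian process priors on the mean as a function of the action. Our Gaussian process priors are instead on the reward density, and are not conjugate.

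The prior is known to matter. Honda and Takemura (2014) show that certain improper priors give polynomial regret for Gaussian rewards with unknown variance. Liu and Li (2016) quantify the effect of the prior weight on the truth in discrete model classes. To our knowledge, no earlier result characterizes, among all priors, those with root-$T$ regret.

| Source | Prior | Rewards | $\alpha$ | Guarantee |
|---|---|---|---|---|
| Agrawal and Goyal (2013) | Beta; Gaussian | Bounded | $1$ | $\sqrt{KT\log T}$; $\sqrt{KT\log K}$ |
| Korda et al. (2013) | Jeffreys | Exponential family | $1$ | Instance-dependent |
| Mazumdar et al. (2020) | Smooth, log-concave | Smooth, log-concave | Rescaled posterior | Instance-dependent |
| Riou and Honda (2020) | Dirichlet | Bounded | $1$ | Instance-dependent |
| Jaiswal et al. (2023) | Positive, continuous, bounded density | BvM conditions | $(0,1)$ | $\sqrt{KT\log K}$ and instance-dependent |
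| **Theorems 1, 2** | **Arbitrary** | Regular | $(0,1]$ | $\sqrt{KT\log K}$ **iff doubling** |
| **Theorem 4** | Nonparametric | Bounded | $(0,1]$ | $\sqrt{KT\log K}$ |

*Table 1: Frequentist regret bounds for TS.*

We use several existing ideas. The reduction of regret to posterior odds is due to Agrawal and Goyal (2013). Prior mass ratios come from Ghosal, Ghosh and van der Vaart (2000, (2.9)). Jaiswal et al. (2023) brought them to bandits, together with likelihood-ratio martingales. That fractional posteriors need no tests is shown by Walker and Hjort (2001), Zhang (2006) and Bhattacharya et al. (2019). For $\alpha=1$ we combine the convex coverings of Le Cam (1973) with the martingales of Walker (2004). Shifting a prior along an exponential tilt is a device from semiparametric BvM theory (Castillo and Rousseau, 2015; L'Huillier et al., 2023).

## 3 Regret Bounds

We begin with conditions for an arbitrary model. Let $\Theta_0\subseteq\Theta$ be the set of allowed true parameters, and assume that $\mu$ is bounded on it. Fix $q>1$ and finite constants $\kappa\ge1$ and $\gamma>0$. Each condition is required for every $\theta_0\in\Theta_0$.

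**Assumption 3.1 (Means).** For all $\theta$, $\min\{|\mu(\theta)-\mu_0|,1\}\le\kappa\, h(\theta,\theta_0)$.

This holds automatically for bounded rewards. Next, define the upper half of a Rényi ball,
$$B^+(\theta_0,\varepsilon)=\{\theta:D_q(\theta_0\|\theta)\le\varepsilon^2,\ \mu(\theta)\ge\mu_0\}.$$

**Assumption 3.2 (Prior thickness).** For all $\varepsilon\in(0,1]$ and integers $j\ge1$,
$$\Pi\{h(\theta,\theta_0)\le j\varepsilon\}\le\kappa j^\gamma\,\Pi(B^+(\theta_0,\varepsilon)).$$

The main difference from condition (B1) of Jaiswal et al. (2023) is that only half of the ball appears on the right. This change makes the BvM theorem unnecessary.

Call a measurable set $A$ *$r$-separated* if every mixture of $\{P_\theta:\theta\in A\}$ has Hellinger distance at least $r$ from $P_{\theta_0}$.

**Assumption 3.3 (Covering; needed only for $\alpha=1$).** For every $r\in(0,1]$, the shell $\{r\le h(\theta,\theta_0)<2r\}$ is a union of at most $\kappa$ sets, each of them $(r/\kappa)$-separated.

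### 3.1 Regular Models and Doubling Priors

Here $\Theta\subseteq\mathbb R^d$ is open and $B(\theta,r)$ is a closed Euclidean ball.

**Definition 3.1 (Regular model).** A model with positive densities is *regular* if:

(i) for some $q>2$ and every compact $J\subset\Theta$, there are $\rho,c,C>0$ such that $h^2(\theta,\theta')\ge c|\theta-\theta'|^2$ and $D_q(\theta\|\theta')\le C|\theta-\theta'|^2$ whenever $\theta\in J$ and $|\theta-\theta'|\le\rho$;

(ii) weak convergence $P_{\theta_n}\to P_\theta$ within the model implies $\theta_n\to\theta$.

**Definition 3.2 (Doubling prior).** A probability measure $\Pi$ on $\Theta$ is *doubling* if, for every compact $J\subset\Theta$, there are $C,r_0>0$ such that
$$0<\Pi(B(\theta,2r))\le C\,\Pi(B(\theta,r))\qquad(\theta\in J,\ 0<r\le r_0).$$

### 3.2 Main Results

**Theorem 1.** *Let the rewards follow a one-parameter natural exponential family, indexed by its mean $\theta$ in an open interval $\Theta$. Give every arm the prior $\Pi$, an arbitrary probability measure on $\Theta$, and fix $\alpha\in(0,1]$. The following are equivalent.*

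*(a) $\Pi$ is doubling.*

*(b) For every compact $J\subset\Theta$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta_0\in J}\mathbb E\,\Pi_n\big(|\theta-\theta_0|>M/\sqrt n\big)=0.$$

*(c) For every compact $J\subset\Theta$, there is $C$ such that $R_T\le C\sqrt{KT\log K}$ for all $K\ge2$, all $T$ and all instances in $J^K$.*

*(d) For every compact $J\subset\Theta$, there is $C$ such that $R_T\le C\sqrt T$ for all $T$ and all two-armed instances in $J^2$.*

By the usual two-point argument, no algorithm improves on the rate $\sqrt T$ over a nondegenerate interval. Condition (a) does not involve $\alpha$, so tempering by a fixed power cannot repair a prior that fails it.

In higher dimensions, a single reward function may be insensitive to defects of the prior in other directions. The characterization therefore quantifies over reward functions.

**Theorem 2.** *In any regular model, for any prior and any $\alpha\in(0,1]$, conditions (a) and (b) are equivalent to each other and to each of the following.*

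*(c′) For every $C^1$ function $\mu$ with nonvanishing gradient and every compact $J$, there is $C$ such that $R_T\le C\sqrt{KT\log K}$ for all $K\ge2$ and $T$. Here each arm either has prior $\Pi$ and true parameter in $J$, or is known and has mean in $\mu(J)$.*

*(d′) The bound in (c′) holds for the $2d$ coordinate functions $\mu(\theta)=\pm\theta_i$, with one unknown arm and one known arm.*

The upper bounds in both theorems follow from the next result, which assumes no smoothness or parametric structure.

**Theorem 3.** *Suppose Assumptions 3.1 and 3.2 hold, together with Assumption 3.3 if $\alpha=1$. For all $K\ge2$, all $T$ and all instances in $\Theta_0^K$:*

*(i) if $q>2/(2-\alpha)$, then $R_T\le C\sqrt{KT\log K}$;*

*(ii) if $\alpha<1$ and $q>1/(1-\alpha)$, then $R_T\le C\sum_{k:\Delta_k>0}\log(e+T\Delta_k^2)/\Delta_k$.*

In particular, the order $q=2$ used by Jaiswal et al. (2023) suffices in (i) for every $\alpha<1$.

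Our last theorem concerns rewards in $[0,1]$. Let $w$ be a density with respect to a fixed dominating measure. Put $\theta=(w,\lambda)$ and
$$p(x\mid\theta)=w(x)e^{\lambda x-A_w(\lambda)},\tag{2}$$
where $A_w(\lambda)$ normalizes the density.

**Theorem 4.** *In model (2), let $w$ have an arbitrary prior, and independently let $\lambda\sim N(0,\tau^2)$ with $\tau>0$. Let $\Theta_0$ be a class of densities with variances at least $v>0$ such that*
$$\inf_{\theta_0\in\Theta_0}\Pi\{D_q(\theta_0\|\theta)\le\varepsilon^2\}>0\quad\text{for every }\varepsilon>0.\tag{3}$$
*Then, for $\alpha\in(0,1]$, conclusions (i) and (ii) of Theorem 3 hold.*

The infimum in (3) may tend to zero arbitrarily fast as $\varepsilon\to0$. No covering condition is required, even when $\alpha=1$.

### 3.3 Proof sketch

One random variable measures both concentration and optimism:
$$Y_m(\Delta)=\max_{m\le n<2m}\frac{\Pi_n(|\mu-\mu_0|\ge\Delta)}{\Pi_n(\mu\ge\mu_0)}.$$
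We say that an arm satisfies the *odds bound of order $s$* if $\Pi(\mu\ge\mu_0)\ge c$ and
$$\mathbb E\,Y_m(\Delta)^s\le Ce^{-cm\Delta^2}\qquad(m\ge1,\ 0\le\Delta\le1).\tag{4}$$
Known arms satisfy it trivially. The usual analysis of TS bounds the first moment of the odds. For the worst-case rate, any moment above one half is enough.

**Lemma 5 (From odds to regret).** *Suppose all arms satisfy the odds bound of order $s\in(1/2,1]$ with common constants, and the gaps are bounded by a constant. Then, for every $\delta>0$,*
$$R_T\le C\sum_{k:\Delta_k\ge\delta}\frac{\log(e+T\Delta_k^2)}{\Delta_k}+CT^{1-s}\delta^{1-2s}+T\max_{k:\Delta_k<\delta}\Delta_k.$$

The normalizing constant cancels in $Y_m$. The next lemma, applied to the half-ball, bounds the remaining denominator.

**Lemma 6 (Evidence).** *If $\Pi(B)>0$ and $D_q(\theta_0\|\theta)\le\varepsilon^2$ on $B$, then, for all $N$ and $x>0$,*
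$$\mathbb P\Big(\min_{n\le N}Z_n(B)<\Pi(B)/x\Big)\le\big(e^{\alpha N\varepsilon^2}/x\big)^{(q-1)/\alpha}.$$

The numerator has moments of every order below $1/\alpha$. Hölder's inequality then gives the following.

**Lemma 7 (Odds).** *Under the hypotheses of Theorem 3 or of Theorem 4, the odds bound holds uniformly on $\Theta_0$ for every $0<s<s_*:=(q-1)/(\alpha q)$.*

At $\alpha=1$ we have $s_*<1$. This is why Lemma 5 must allow fractional moments.

For necessity in Theorem 1, the difficulty is that both arms have the same prior, so their posterior biases might cancel. We show that a failure of doubling creates a long range of sample sizes over which both posteriors lie far to the same side of the truth. In that range, the numbers of pulls decide which posterior is stochastically larger. If both lie above the truth, the less-pulled arm is favoured and exploration continues for too long. If both lie below, the more-pulled arm is favoured and an early mistake persists.

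## 4 Examples

**Regular models.** One-parameter natural exponential families are regular (Appendix B.4). So are categorical distributions with positive probabilities and Gaussians with unknown mean and variance. Location families with a Lipschitz log-density are also regular. These include Laplace, logistic and Student rewards.

**Doubling priors.** A density that is locally bounded above and away from zero is doubling, whether or not it is continuous. On the line, isolated zeros and poles comparable to $|\theta-\theta_*|^a$, $a>-1$, are allowed. So is a logarithmic pole, as in the horseshoe prior (Carvalho et al., 2010). There are also doubling measures singular with respect to Lebesgue measure (Beurling and Ahlfors, 1956). All these priors give regret $\mathcal O(\sqrt{KT\log K})$.

**Non-doubling priors.** An atom or a gap in the support violates Definition 3.2. So does a density comparable to $e^{-1/\theta^2}$ near zero. So does a density comparable to $\theta$ on the right of zero and to $\theta^2$ on the left. For each of these priors, Theorem 1 shows that $R_T/\sqrt T$ is unbounded over some compact set of instances. The loss can be polynomial.

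**Proposition 8.** *In Example 2.1, for every $\alpha\in(0,1]$ and all large $T$, there is an instance with one unknown and one known arm, both with means in $[0,1]$, for which $R_T\ge cT^{2/3}$.*

**Logistic Gaussian process priors.** Let $G$ be a centred Gaussian process on $[0,1]$ with continuous paths. Assume that its reproducing kernel Hilbert space (RKHS) contains $x\mapsto x$ and is dense in $C[0,1]$ modulo constants. Brownian motion and the Matérn processes are examples.

**Corollary 9.** *Give each arm the prior $p\propto e^G$. For every $\alpha\in(0,1]$, we have $R_T\le C\sqrt{KT\log K}$ uniformly over true log-densities in any compact subset of $C[0,1]$. For $\alpha<1$, the bound in Theorem 3(ii) also holds.*

**Dependent priors.** Suppose a joint prior on $\Theta^K$ is such that the conditional law of each $\theta_k$ given the others has a $\Pi$-density in $[1/\Lambda,\Lambda]$. Let the algorithm draw from the joint $\alpha$-posterior. All our upper bounds for $\Pi$ then remain valid, with an extra factor $\Lambda^2$ (Appendix B.1). This covers mixtures of product priors whose factors have $\Pi$-densities in that range.

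## 5 Concluding remarks and open problems

In regular models, uniform root-$n$ contraction already forces the optimism that TS needs. The prior mass ratios used to prove contraction are therefore also the right conditions for root-$T$ regret.

Three limitations remain. The characterization is uniform over compact sets of true parameters, and uniformity up to the boundary may require further conditions. Our logarithmic instance-dependent bound requires $\alpha<1$. Finally, Theorem 4 gives only a sufficient condition, and we do not have a characterization of infinite-dimensional priors.

## Appendix A. Notations

We write $\bar X_n$ for the sample mean and $\|Y\|_u=(\mathbb E|Y|^u)^{1/u}$ for any $u>0$. Three elementary facts are used repeatedly.

1. *Ville's inequality.* A nonnegative supermartingale satisfies $\mathbb P(\sup_{n\ge m}W_n>x)\le\mathbb EW_m/x$.
2. *Tails and moments.* If $Y\ge0$ and $\mathbb P(Y>x)\le(b/x)^a$ for all $x>0$, then $\|Y\|_u\le C_{a,u}b$ for $u<a$.
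3. *Fractional likelihood ratios.* For $\beta\in(0,1)$ and $c_\beta=2\min\{\beta,1-\beta\}$,
$$\mathbb E_P(p'/p)^\beta\le1-c_\beta h^2(P,P').\tag{5}$$
Indeed, the left side is convex in $\beta$, is at most one on $(0,1]$, and equals $1-h^2$ at $\beta=1/2$.

The ratio $\int_AL_{n+1}\,d\Pi/\int_AL_n\,d\Pi$ is the likelihood ratio of a mixture over $A$, evaluated at $X_{n+1}$. By (5), $(\int_AL_n\,d\Pi)^\beta$ is therefore a supermartingale. If $A$ is $r$-separated, it satisfies
$$\mathbb E\Big(\int_AL_m\,d\Pi\Big)^\beta\le\Pi(A)^\beta e^{-c_\beta mr^2}.\tag{6}$$
Every measurable set is $0$-separated.

## Appendix B. Proofs

### B.1 Proof of Lemma 5

Since $Y_m$ decreases in $\Delta$, bound (4) extends to any bounded range of $\Delta$ after decreasing $c$. Let arm 1 be optimal.

*Over-estimation.* Consider pulls of a suboptimal arm $k$ with $\mu_k^t\ge\mu_{0,k}+\Delta_k/2$. Let $F_n$ be the posterior probability of this inequality after $n$ observations. Since $\min\{1,y\}\le y^s$,
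$$\mathbb E\sup_{n\ge m}F_n\le C\sum_{i\ge0}e^{-c2^im\Delta_k^2}.$$
Take $m=\lceil\log(e+T\Delta_k^2)/(c\Delta_k^2)\rceil$. The right side is then at most $C/(T\Delta_k^2)$. At most $m$ pulls occur while the arm has fewer than $m$ observations. The expected number of the pulls considered is thus at most $m+C/\Delta_k^2$, which gives the first term.

*Under-estimation.* Let $U(\Delta)$ count the rounds $t\le T$ in which all draws are at most $\mu_{0,1}-\Delta$. For arm 1, put
$$o_n=\frac{\Pi_n(\mu\le\mu_{0,1}-\Delta)}{\Pi_n(\mu\ge\mu_{0,1})}.$$
Condition on the table, the past and the current draws of the other arms, and suppose $n_1(t-1)=n$. The probability that round $t$ is counted by $U(\Delta)$ is at most $o_n$ times the probability that arm 1 is pulled. Arm 1 is pulled at most once while its count equals $n$. Hence
$$\mathbb E[U(\Delta)\mid\text{table}]\le\min\Big\{T,\sum_no_n\Big\}\le T^{1-s}\Big(\sum_no_n\Big)^s.$$
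Group $n\ge1$ into dyadic blocks and use subadditivity of $y\mapsto y^s$. This gives
$$\mathbb EU(\Delta)\le CT^{1-s}\Big(1+\sum_{i\ge0}2^{is}e^{-c2^i\Delta^2}\Big)\le CT^{1-s}\Delta^{-2s}.$$
If $\Delta_k\in[2^j\delta,2^{j+1}\delta)$, every pull of arm $k$ not already considered is counted by $U(2^{j-1}\delta)$. Summing over $j\ge0$, these pulls contribute at most
$$C\sum_j2^j\delta\,T^{1-s}(2^j\delta)^{-2s}\le CT^{1-s}\delta^{1-2s},$$
because $s>1/2$. The arms with $\Delta_k<\delta$ give the last term. ∎

For the dependent priors of Section 4, condition on the other arms' draws in both parts. The conditional posterior probabilities and odds are at most $\Lambda^2F_n$ and $\Lambda^2o_n$, so the same proof applies.

### B.2 Proofs of Lemma 6 and Theorem 3

**Proof of Lemma 6.** Put $b=q-1$, and let $\Pi_B$ be the prior conditioned on $B$. The process
$$W_n=\int L_n^{-b}e^{-nbD_q(\theta_0\|\theta)}\,d\Pi_B$$
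is a nonnegative martingale with mean one. For $n\le N$, Jensen's inequality gives
$$\big(Z_n(B)/\Pi(B)\big)^{-b/\alpha}\le\int L_n^{-b}\,d\Pi_B\le e^{bN\varepsilon^2}W_n.$$
Ville's inequality completes the proof. ∎

**Proof of Lemma 7 under the hypotheses of Theorem 3.** Assumption 3.2 with $\varepsilon=j=1$ gives $\Pi(\mu\ge\mu_0)\ge1/\kappa$. Write $h=h(\theta,\theta_0)$ and set
$$\varepsilon=m^{-1/2},\qquad r=\Delta/\kappa,\qquad F=\{h\ge r\},\qquad B^+=B^+(\theta_0,\varepsilon).$$
By Assumption 3.1, $Y_m(\Delta)\le\Phi\Psi$, where
$$\Phi=\frac{\sup_{n\ge m}Z_n(F)}{\Pi(B^+)},\qquad\Psi=\frac{\Pi(B^+)}{\min_{n\le2m}Z_n(B^+)}.$$
We claim that, for every $a<1/\alpha$ close enough to $1/\alpha$,
$$\mathbb P(\Phi>x)\le Ce^{-cmr^2}x^{-a}\qquad(x>0).\tag{7}$$

Suppose first that $\alpha<1$ and $1<a<1/\alpha$. Put $\beta=\alpha a$, $g=\exp(-c_\beta mh^2/a)$ and $\Gamma=\int_Fg\,d\Pi$. By Hölder's inequality,
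$$Z_n(F)^a\le\Gamma^{a-1}\int_FL_n^\beta g^{1-a}\,d\Pi.$$
The right side is a supermartingale. By (5), its mean at time $m$ is at most $\Gamma^a$. Assumption 3.2 gives
$$\Gamma\le e^{-cmr^2}\sum_{j\ge1}e^{-c(j-1)^2}\Pi(h\le j\varepsilon)\le Ce^{-cmr^2}\Pi(B^+).$$
Ville's inequality now yields (7).

Suppose next that $\alpha=1$ and $0<a<1$. Let $S_0=\{h<\varepsilon\}$ and $S_i=\{2^{i-1}\varepsilon\le h<2^i\varepsilon\}$ for $i\ge1$. Keep $S_0$ as one piece, and split the other shells by Assumption 3.3. Only shells with $4^i>mr^2$ meet $F$. The sum of $Z_n(A)^a$ over their pieces $A$ is a supermartingale that dominates $Z_n(F)^a$. By (6) and Assumption 3.2, its mean at time $m$ is at most
$$C\,\Pi(B^+)^a\sum_{i:4^i>mr^2}2^{i\gamma}e^{-c4^i}\le C\,\Pi(B^+)^ae^{-c'mr^2}.$$
This again yields (7).

Thus $\|\Phi\|_{u_1}\le Ce^{-cm\Delta^2}$ for $u_1<1/\alpha$. By Lemma 6, $\|\Psi\|_{u_2}\le C$ for $u_2<(q-1)/\alpha$. If $s<s_*$, we can choose such exponents with $1/u_1+1/u_2=1/s$. Hölder's inequality gives (4). ∎

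**Proof of Theorem 3.** In case (i), $s_*>1/2$. Choose $s\in(1/2,\min\{1,s_*\})$ and apply Lemma 5 with $\delta=\sqrt{K\log K/T}$. The function $y\mapsto\log(e+y^2)/y$ is decreasing, so each of the three terms is at most $C\sqrt{KT\log K}$. In case (ii), $s_*>1$. Take $s=1$ and let $\delta$ be the smallest positive gap. ∎

### B.3 Proof of Theorem 2

**(a) implies (b) and (c′).** Fix a compact set $J$ and a compact neighbourhood $J_1\subset\Theta$ of it. Choose $\rho$ as in Definition 3.1(i) for $J_1$, and small enough that $B(\theta_0,\rho)\subset J_1$ for $\theta_0\in J$. We verify Assumptions 3.1–3.3 with $\Theta_0=J$.

By Definition 3.1(ii), each $\theta\in J$ has a weak neighbourhood whose intersection with the model lies in $B(\theta,\rho/2)$. Such a neighbourhood is specified by finitely many bounded continuous functions. With half the tolerance and with radius $\rho$, the same functions serve for all $\theta_0$ near $\theta$. By compactness there is $\eta>0$ such that, for each $\theta_0\in J$, the set $\Theta\setminus B(\theta_0,\rho)$ is covered by a bounded number of sets of the form
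$$\{\theta:\mathbb E_\theta f-\mathbb E_{\theta_0}f\ge\eta\},\qquad|f|\le1.$$
Mixtures preserve the defining inequality, so these sets are $(\eta/3)$-separated.

Inside $B(\theta_0,\rho)$, Hellinger and Euclidean distances from $\theta_0$ are comparable and $\mu$ is Lipschitz. Outside it, $h\ge\eta/3$. This proves Assumption 3.1.

The part of $\{r\le h<2r\}$ inside $B(\theta_0,\rho)$ can be covered by a bounded number of Euclidean balls of radius $cr$ centred in that part. For small $c$, each lies in a Hellinger ball of radius $r/2$ with the same centre. Hellinger balls are convex, so these pieces are $(r/2)$-separated. Together with the sets above, they give Assumption 3.3.

For Assumption 3.2, put $\theta'=\theta_0+2c\varepsilon\nabla\mu(\theta_0)/|\nabla\mu(\theta_0)|$. The gradient is uniformly continuous and bounded away from zero on $J_1$. Hence, for a small constant $c$,
$$B(\theta',c\varepsilon)\subset B^+(\theta_0,\varepsilon)\qquad(\theta_0\in J,\ \varepsilon\le1).$$
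By compactness, balls of radius $r_0$ centred in $J_1$ have prior mass bounded below. Iterating the doubling inequality therefore gives, for some $\gamma$ and all $j\ge1$,
$$\Pi(B(\theta',j\varepsilon))\le Cj^\gamma\,\Pi(B^+(\theta_0,\varepsilon)),\qquad\Pi(B^+(\theta_0,\varepsilon))\ge c\varepsilon^\gamma.$$
If $j\varepsilon<\eta/3$, then $\{h\le j\varepsilon\}\subset B(\theta',Cj\varepsilon)$ and the first inequality gives Assumption 3.2. Otherwise the second one does.

Since $q>2$, the odds bound holds for some $s\in(1/2,1]$. The proof of Theorem 3(i), which allows known arms, gives (c′). Applying (4) to each coordinate gives (b). Clearly (c′) implies (d′).

**Each of (b) and (d′) implies (a).** We show that each implies the following statement.

> (∗) For every compact $J$ there are $M,r_0$ such that, for all $\theta_0\in J$ and $r\le r_0$, some $n\le M/r^2$ satisfies $\mathbb E\,\Pi_n(B(\theta_0,r))\ge1/2$.

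For (b) this is immediate. For (d′), let the known arm have mean $\mu_0-r/\sqrt d$. Run $2N$ rounds, where $N=\lceil M/r^2\rceil$, and let $W$ count the pulls of the known arm. For each $n$, generate in advance the draws from $\Pi_n$ to be used while the unknown arm has $n$ observations. Call the first of them $\vartheta_n$. Then
$$\#\{0\le n<N:\mu(\vartheta_n)<\mu_0-r/\sqrt d\}\le W.$$
This is trivial if $W\ge N$. Otherwise all these draws are used, and each one counted on the left causes a pull of the known arm.

By (d′) on a slightly larger compact set, $\mathbb EW\le C\sqrt N/r$. Summing over the $2d$ coordinate functions gives
$$\frac1N\sum_{n<N}\mathbb E\,\Pi_n(B(\theta_0,r)^c)\le\frac C{\sqrt M}.$$
For large $M$, this proves (∗).

Now assume (∗), and write $B_r=B(\theta_0,r)$. Then $\Pi(B_r)>0$, and $\Pi_n(B_r)\ge1/4$ with probability at least $1/3$. By Markov's inequality, $Z_n(B_r)\le10\,\Pi(B_r)$ with probability at least $0.9$. For small $r$, Lemma 6 gives $Z_n(B_{2r})\ge\Pi(B_{2r})/x$ with probability at least $0.9$, where $x$ does not depend on $\theta_0$ or $r$. These three events intersect. On their intersection,
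$$\frac14\le\frac{Z_n(B_r)}{Z_n(B_{2r})}\le10x\,\frac{\Pi(B_r)}{\Pi(B_{2r})}.$$
This is (a). ∎

### B.4 Proof of Theorem 1

Let $A$ be the log-partition function, and let $\eta,\eta'$ be the natural parameters of $\theta,\theta'$. Then
$$-\log(1-h^2)=\tfrac12A(\eta)+\tfrac12A(\eta')-A\big(\tfrac{\eta+\eta'}2\big),$$
$$(q-1)D_q=A(q\eta-(q-1)\eta')-qA(\eta)+(q-1)A(\eta').$$
Taylor expansion gives Definition 3.1(i). Part (ii) holds because $\mathbb E_\theta\arctan X$ is continuous and strictly increasing. Theorem 2 therefore gives (a)$\iff$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial.

It remains to suppose that (d) holds and (a) fails, and to reach a contradiction.

Let $V(\theta)$ be the variance function. After $n$ observations with mean $x\in\Theta$, the posterior is
$$Q_{n,x}(d\theta)\propto e^{-\alpha nI(x,\theta)}\,\Pi(d\theta),\qquad I(x,\theta)=\int_x^\theta\frac{z-x}{V(z)}\,dz.$$

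**Step 1: a displaced posterior.** There are $x_j\to x_\infty\in\Theta$ and $r_j\to0$ such that
$$\Pi(B(x_j,2r_j))>0,\qquad\epsilon_j:=\frac{\Pi(B(x_j,r_j))}{\Pi(B(x_j,2r_j))}\to0.$$
If $\Pi$ has full support, this follows from the failure of doubling and compactness. Otherwise some support point in $\Theta$ is an endpoint of an open interval of zero mass. We then take $x_j$ in that interval, at distance $3r_j/2$ from the point. In both cases $x_\infty$ belongs to the support.

Fix $\rho$ with $J=[x_\infty-4\rho,x_\infty+4\rho]\subset\Theta$, and let $0<v_-\le V\le v_+$ on $J$. Choose $b_j\to\infty$ so slowly that $\epsilon_je^{4b_j^2/v_-}\to0$. Put $N=\lceil b_j^2/r_j^2\rceil$ and $Q=Q_{N,x_j}$. All limits below are as $j\to\infty$.

On $B(x_j,2r_j)$ we have $0\le NI(x_j,\theta)\le4b_j^2/v_-$. Hence $Q(B(x_j,r_j))\to0$. Also $Q(|\theta-x_j|>\rho)\to0$. Indeed, $I\ge\rho^2/(2v_+)$ on that set, while $I\le\rho^2/(4v_+)$ on a fixed neighbourhood of $x_\infty$, which has positive prior mass.

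Since $\sum_{\ell\ge\lfloor b_j\rfloor}\ell^{-2}\to0$, there are a sign $\sigma\in\{\pm1\}$ and an integer $\ell\in[\lfloor b_j\rfloor,\rho\sqrt N]$ such that
$$Q\big(\ell\le\sigma\sqrt N(\theta-x_j)\le\ell+1\big)\ge\ell^{-2}.$$
Pass to a subsequence on which $\sigma$ is constant, and introduce the coordinate
$$u(\theta)=\ell-\sigma\sqrt N(\theta-x_j).$$
Then $u(x_j)=\ell\to\infty$ and $Q(-1\le u\le0)\ge\ell^{-2}$. The range $-1\le u\le\ell$ lies in $J$. For a state $(n,x)$ with $u(x)=\xi$, the tempered log-likelihood has derivative
$$\frac{d}{du}\big(-\alpha nI(x,\theta)\big)=\frac{\alpha n}N\,\frac{\xi-u}{V(\theta)}.\tag{8}$$

**Step 2: the counts order the posteriors.** Fix a large even integer $M$, to be chosen independently of $j$. Put $a=\ell/(4M)$, so that $a\to\infty$. Call a state $(n,x)$ *typical* if
$$N\le n\le MN,\qquad|u(x)-a|\le\sqrt a.$$
For a typical state, $n\xi/N\le\ell/2$. Let $g=\log(dQ_{n,x}/dQ)$. By (8), for $u\ge-1$ and large $j$,
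$$g'(u)=\frac\alpha V\Big[\frac nN\xi-\ell-\Big(\frac nN-1\Big)u\Big]\le\frac\alpha V\Big(M-\frac\ell2\Big)\le-\frac{\alpha\ell}{4V}.$$
Consequently, uniformly over typical states,
$$Q_{n,x}(u\ge1)\le\frac{e^{g(1)}Q(u\ge1)}{e^{g(0)}Q(-1\le u\le0)}\le\ell^2e^{-\alpha\ell/(4v_+)}\to0.\tag{9}$$

Take two typical states $(n,x)$ and $(n',x')$ with $n\ge(1+1/M)n'$. For $u<1$ and large $j$,
$$n(\xi-u)-n'(\xi'-u)\ge n'\Big(\frac{a-\sqrt a-1}M-2\sqrt a\Big)>0.$$
By (8), the likelihood ratio of the first posterior to the second increases in $u$ on $\{u<1\}$. Conditionally on this set, $u$ is therefore stochastically larger under the first posterior. For independent variables $U\ge_{\rm st}U'$, we have $\mathbb P(U>U')+\frac12\mathbb P(U=U')\ge\frac12$. Combining this with (9) gives the following.

> (†) Suppose both arms are in typical states and their counts differ by a factor of at least $1+1/M$. If $\sigma=1$, the less-pulled arm is chosen with probability at least $1/2-o(1)$. If $\sigma=-1$, the same holds for the more-pulled arm.

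**Step 3: the instance.** Let $\theta_+>\theta_-$ be the two points with $u\in\{a,a+1\}$, and put $\theta_{++}=\theta_++N^{-1/2}$. All three lie in $J$ for large $j$. Let $\mathbb P$ refer to the instance $(\theta_+,\theta_-)$, in which arm 2 is worse, and set $T=MN$.

Let $C_0$ be the constant in (d) for $J$. In any instance in $J^2$ with gap $N^{-1/2}$,
$$\mathbb E[\text{pulls of the worse arm by time }t]\le C_0\sqrt{tN}.\tag{10}$$
In particular, $\mathbb En_2(T)\le C_0T/\sqrt M$.

Between any two of the three points, $D_2\le C_1/N$, with $C_1$ depending only on the model and $J$. Consider two instances formed from these points, with laws $\mathbb P_1$ and $\mathbb P_2$. Suppose an event $E$ uses only the first $bN$ entries of each table row whose law differs between them. The Cauchy–Schwarz inequality gives
$$\mathbb P_1(E)^2\le e^{2C_1b}\,\mathbb P_2(E).\tag{11}$$

Let $G$ be the event that both arms satisfy $|u(\bar X_n)-a|\le\sqrt a$ for all $n\ge N$. Sample means form a reverse martingale. Doob's inequality gives $\mathbb P(G^c)\le2v_+/(\sqrt a-1)^2\to0$.

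**Step 4: the case $\sigma=1$.** The event $E=\{n_2(T/2)<N\}$ uses only the first $N$ entries of row 2. Under the instance $(\theta_+,\theta_{++})$, it forces at least $T/4$ pulls of the worse arm. By (10), it has probability at most $4C_0/\sqrt M$ there. By (11), $\mathbb P(E)\le1/8$ when $M$ is large. For large $M$, (10) also gives $\mathbb P(n_2(T)>T/8)\le1/8$.

Thus, with probability at least $1/2$, the event $G$ holds and $N\le n_2(t)\le T/8$ for all $t\in[T/2,T]$. At those times both states are typical and $n_1(t)\ge3n_2(t)$. By (†), each of the last $T/2$ rounds selects arm 2 with unconditional probability at least $1/6$. Hence $\mathbb En_2(T)\ge T/12$. This contradicts (10) once $\sqrt M>12C_0$.

**Step 5: the case $\sigma=-1$.** Fix an integer $M_0\ge\max\{4,64C_0^2\}$, and take $M>M_0$. Put $t_0=M_0N$ and $H_t=n_2(t)-n_1(t)$. Under the swapped instance $(\theta_-,\theta_+)$, (10) shows that $H_{t_0}\ge t_0/2$ with probability at least $1/2$. By (11),
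$$\mathbb P(H_{t_0}\ge t_0/2)\ge c_0:=\tfrac14e^{-2C_1M_0}.$$
The constant $c_0$ does not depend on $M$.

Suppose $t_0\le t\le T$ and $t_0/4\le H_t\le t_0/2$. Then $n_1(t)\ge N$ and $n_2(t)/n_1(t)\ge1+N/T=1+1/M$. On $G$, (†) shows that the conditional drift of $H$ at every such time is at least $-o(1)$. By Doob's inequality, the martingale part of $H$ stays within $\pm N/4$ up to time $T$, except with probability at most $16M/N\to0$.

To fall from at least $t_0/2$ to below $t_0/4$, the process must lose at least $N-1$ over consecutive steps that start inside this band. On the two events just described, it loses at most $N/2+o(1)T$ over such steps. The fall is therefore impossible for large $j$. It follows that
$$\mathbb P(n_2(T)\ge T/2)\ge c_0-o(1).$$
Hence $\mathbb En_2(T)\ge c_0T/3$. This contradicts (10) once $\sqrt M>3C_0/c_0$. ∎

### B.5 Proof of Theorem 4

It suffices to prove Lemma 7 in this setting, since the proof of Theorem 3 then applies unchanged. Given $s<s_*$, choose $s<s_0<s_1<s_*$ with $ss_0/(s_0-s)\ge1$. Since $\alpha s_0<1$, we can fix $\eta\in(0,1/4]$ with
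$$\alpha s_0(1+3\eta)(1+2\eta)<(1-2\eta)^2.\tag{12}$$
Let $V(\theta)$ be the variance under $\theta$, and let $\sigma_0^2\ge v$ be the true variance. Throughout, $n$ ranges over $[m,2m)$. Put
$$H_m=\max_n\Pi_n(\mu\ge\mu_0)^{-1},\qquad F_m=\max_n\Pi_n(|\mu-\mu_0|\ge\Delta).$$
We have $\partial_\lambda\mu=V\le1/4$. Increasing $\lambda$ by $t$ multiplies the density by a factor in $[e^{-t},e^t]$. It therefore multiplies $V$ by a factor in the same range, and increases $D_q(\theta_0\|\theta)$ by at most $t$.

**Step 1: a crude bound.** For small $\varepsilon'$ and a suitable $R$, (3) shows that $\{D_q\le\varepsilon'^2,\ |\lambda|\le R\}$ has prior mass bounded below uniformly on $\Theta_0$. On this set, Pinsker's inequality gives $|\mu-\mu_0|\le\varepsilon'$ and $V\ge v/2$.

Increase $\lambda$ by $t=6\varepsilon'/v\le1$. The mean becomes at least $\mu_0$, and $D_q\le\varepsilon'^2+t$. The prior mass of the set is multiplied by at least $e^{-(R+1)/\tau^2}$. Thus
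$$\inf_{\theta_0\in\Theta_0}\Pi(B^+(\theta_0,\varepsilon))>0\qquad\text{for every }\varepsilon>0.$$
In particular, $\Pi(\mu\ge\mu_0)\ge c$.

Since $Z_n(\Theta)^{1/\alpha}\le\int L_n\,d\Pi$, Ville's inequality gives $\mathbb P(\max_nZ_n(\Theta)>x)\le x^{-1/\alpha}$. Lemma 6 and Hölder's inequality now yield
$$\|H_m\|_{s_1}\le C_\varepsilon e^{2m\varepsilon^2}\qquad\text{for every }\varepsilon>0.\tag{13}$$

**Step 2: consistency of the variance.** Let $G=\{|V-\sigma_0^2|\le\eta\sigma_0^2,\ |\lambda|\le\sqrt m\}$. Its complement is covered by $\{|\lambda|>\sqrt m\}$ and the four sets
$$\{\pm(\mathbb E_\theta X^i-\mathbb E_{\theta_0}X^i)\ge\eta v/3\},\qquad i=1,2.$$
The first set has prior mass at most $2e^{-m/(2\tau^2)}$. The other four are $(\eta v/5)$-separated.

For each of the five sets $A$, apply (6) with $\beta=1/2$, Ville's inequality, and the bound $Z_n(A)\le(\int_AL_n\,d\Pi)^\alpha$. This gives $\max_nZ_n(G^c)\le5e^{-c_1m}$ outside an event of probability $Ce^{-cm}$. Lemma 6 with a small fixed $\varepsilon$ gives $\min_nZ_n(\Theta)\ge ce^{-c_1m/2}$ outside another such event. Therefore
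$$\mathbb E\max_n\Pi_n(G^c)\le Ce^{-cm}.\tag{14}$$

**Step 3: concentration of the mean.** Given $w$ and the data, the posterior log-density of $\lambda$ has derivative $-\alpha n\varphi$, where
$$\varphi=\mu-\bar X_n+\frac\lambda{\alpha n\tau^2},\qquad0<\partial_\lambda\varphi\le\frac14+\frac1{\alpha\tau^2}.\tag{15}$$
Let $E_w$ denote expectation under this conditional law. Integration by parts gives, for real $y$,
$$E_w[\varphi e^{y\varphi}]=\frac y{\alpha n}E_w[(\partial_\lambda\varphi)e^{y\varphi}].$$
The boundary terms vanish because of the Gaussian factor. Integrating in $y$ gives $E_we^{y\varphi}\le e^{Cy^2/n}$. On $G$, we have $|\mu-\bar X_n|\le|\varphi|+C/\sqrt m$. Hence, for all data and all $y\ge0$,
$$\Pi_n\big(G\cap\{|\mu-\bar X_n|\ge y\}\big)\le Ce^{-cmy^2}.\tag{16}$$
Hoeffding's maximal inequality gives $\mathbb P(\max_n|\bar X_n-\mu_0|\ge y)\le2e^{-my^2}$. Together with (14) and (16), this yields
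$$\mathbb EF_m\le Ce^{-cm\Delta^2}\qquad(\Delta\le1).\tag{17}$$

**Step 4: optimism.** We show that $\sup_m\mathbb EH_m^{s_0}<\infty$. By (13), we may assume that $m$ is large. Let
$$E=\Big\{\max_n\Pi_n(G^c)\le\tfrac14,\ \max_n|\bar X_n-\mu_0|\le\tfrac{\eta v}4\Big\}.$$
Then $\mathbb P(E^c)\le Ce^{-cm}$. Hölder's inequality and (13), with $\varepsilon$ small enough, give $\mathbb E[H_m^{s_0};E^c]\le C$.

By (16), there is a constant $M$ such that, on $E$, the set $S=G\cap\{|\mu-\bar X_n|\le M/\sqrt n\}$ has posterior mass at least $1/2$. Put
$$z_n=\frac{\sqrt n(\mu_0-\bar X_n)_+}{\sigma_0},\qquad t=\frac{\sigma_0z_n+M}{(1-2\eta)\sigma_0^2\sqrt n}.$$
On $E$, we have $t\le\eta$ for large $m$. Increase $\lambda$ by $t$ at each point of $S$. Along the way, the variance stays in $[(1-2\eta)\sigma_0^2,(1+3\eta)\sigma_0^2]$. The final mean is therefore at least $\mu_0$. By (15), the posterior log-density decreases by at most
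$$\alpha n\Big(\frac{tM}{\sqrt n}+\frac{(1+3\eta)\sigma_0^2t^2}2\Big)+\frac{t(\sqrt m+1)}{\tau^2}.$$
With $\zeta=\max_nz_n$, it follows that, on $E$,
$$H_m\le2\exp\Big(\frac{\alpha(1+3\eta)}{2(1-2\eta)^2}\zeta^2+C(1+\zeta)\Big).\tag{18}$$

Cover $[m,2m)$ by a bounded number of intervals $[m',(1+\eta)m']$ with $m'\ge m$. By Bernstein's maximal inequality, the probability that $z_n\ge y$ somewhere in one such interval is at most
$$\exp\Big(-\frac{\sigma_0^2y^2m'}{2\big((1+\eta)m'\sigma_0^2+\sigma_0y\sqrt{m'}/3\big)}\Big).$$
On $E$, only $y\le\eta v\sqrt{2m}/(4\sigma_0)$ can occur. For those values, $\sigma_0y\sqrt{m'}/3\le\eta m'\sigma_0^2$. Hence
$$\mathbb P(E\cap\{\zeta\ge y\})\le Ce^{-y^2/(2(1+2\eta))}.$$
By (12) and (18), $\mathbb E[H_m^{s_0};E]\le C$.

Finally, $Y_m(\Delta)\le H_mF_m$ and $F_m\le1$. By the choice of $s_0$, Hölder's inequality gives
$$\mathbb EY_m(\Delta)^s\le(\mathbb EH_m^{s_0})^{s/s_0}(\mathbb EF_m)^{1-s/s_0}.$$
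Together with (17), this proves (4). ∎

### B.6 Proofs for the examples

**Proof of Proposition 8.** Let the unknown arm have mean $2/\sqrt N$ and the known arm mean $1/\sqrt N$. By Kolmogorov's inequality, $\max_{n\le2N}|S_n|\le6\sqrt N$ with probability at least $1/2$. On this event, (1) gives $\Pi_n(\theta\ne0)\le C_2/\sqrt N$ for $N\le n<2N$, where $C_2=e^{18}/\sqrt\alpha$.

Choose $N=\lceil(2C_2T)^{2/3}\rceil$. Given such a table, the expected number of pulls of the unknown arm made while its count lies in $[N,2N)$ is at most $C_2T/\sqrt N\le N/2$. With probability at least $1/4$ overall, it is therefore pulled fewer than $2N$ times. Hence $R_T\ge(T-2N)/(4\sqrt N)\ge cT^{2/3}$ for large $T$. ∎

**Proof of Corollary 9.** Since $x\mapsto x$ lies in the RKHS, there is a nondegenerate centred variable $\lambda$, jointly Gaussian with $G$, such that $\operatorname{Cov}(G(x),\lambda)=x\operatorname{Var}(\lambda)$. The process $G(x)-\lambda x$ is then independent of $\lambda$. So the prior has the form required by Theorem 4, with $w(x)\propto e^{G(x)-\lambda x}$.

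The support of $G$ in $C[0,1]$ is the closure of its RKHS (van der Vaart and van Zanten, 2008). Every sup-norm ball, taken modulo constants, therefore has positive mass. By compactness, for each fixed radius this mass is bounded below over the allowed true log-densities.

If $G$ is within $\varepsilon^2/2$ of the true log-density modulo a constant, the absolute log-likelihood ratio is at most $\varepsilon^2$. Thus (3) holds for every $q$. The true densities are uniformly bounded below, and hence so are their variances. Theorem 4 applies. ∎
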